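# Balanced control variates for weak approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny, Häfner and Urusov compute expectations of diffusions by a second order weak scheme with truncated regression-based control variates. Their cost for accuracy $\varepsilon$ is of order $\varepsilon^{-(7\kappa+17)/(4\kappa+4)}$, where $\kappa>1$ is the approximation rate of the basis functions. We replace the regression by a dependent sampling of the innovations under which the control variates average to zero exactly. With the same scheme, basis and assumptions, this lowers the exponent for every $\kappa>1$. For $\kappa\ge3$ the cost becomes $O(\varepsilon^{-(\kappa+5)/(\kappa+1)}|\log\varepsilon|)$, so the limiting exponent drops from $7/4$ to $1$. For $\kappa\ge3$ this exponent is optimal among algorithms that simulate the given scheme, in the worst case over all Markov chains with the same innovations that satisfy these assumptions.

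## Introduction

Fix $T>0$ and let $X$ solve
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d,$$
where $\mu,\sigma$ are Lipschitz and $W$ is an $m$-dimensional Brownian motion. We want to compute $\mathbb Ef(X_T)$ with root mean squared error of order $\varepsilon$. A scheme of weak order two needs $J\asymp\varepsilon^{-1/2}$ time steps to control the bias. Averaging over independent paths then costs $\varepsilon^{-5/2}$, while the multilevel method of Giles [11] reaches $\varepsilon^{-2}$. One can go further by subtracting a control variate, that is, a centred random variable which follows the payoff closely. For diffusions this idea goes back to Newton [19] and was combined with regression by Milstein and Tretyakov [17].

Belomestny et al. [4] wrote down a perfect control variate for weak schemes and estimated its coefficients by regression on $Q$ basis functions. A stratified version is studied in [5]. Belomestny, Häfner and Urusov [6] showed that $m(m+1)$ terms per time step suffice. If the squared approximation error of the coefficients is $O(Q^{-\kappa})$ with $\kappa>1$, and some boundedness conditions hold, their truncated (TRCV) algorithm has complexity
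$$\mathcal C_{TRCV}\asymp\varepsilon^{-\frac{7\kappa+17}{4\kappa+4}}\tag{0.1}$$
by [6, Theorem 5.4]. This beats $\varepsilon^{-2}$ only for $\kappa>9$ and never reaches $\varepsilon^{-7/4}$. We know of no better published bound under these assumptions.

Other fast methods need further structure. The multilevel control variates of Belomestny and Nagapetyan [7] use Gaussian increments, and their exponent approaches $1$ only with couplings of arbitrarily high strong order. The quadrature rules of Müller-Gronbach and Yaroslavtseva [18] and the recombination methods of [14, 15, 20] exploit classical smoothness. They can be faster than our method in low dimension, but their exponents grow with $d$ and their bounds do not cover a general basis.

In this paper the control variate is never estimated. We simulate a system of weighted paths and choose their innovations jointly, so that *every* control variate spanned by the basis has weighted average zero. We call this the balanced control variate (BCV) approach. It is unbiased for the scheme and has positive weights. Under the assumptions of [6] it improves (0.1) for every $\kappa>1$, and
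$$\mathcal C_{BCV}\lesssim\varepsilon^{-\frac{\kappa+5}{\kappa+1}}\,|\log\varepsilon|\qquad\text{for }\kappa\ge3.\tag{0.2}$$
Without further assumptions, (0.2) uses the untruncated control variate. For the weak Taylor scheme with sufficiently smooth bounded coefficients and smooth $f$, it needs only $O(m^3)$ terms per step. With exactly the $m(m+1)$ terms of [6], the limiting exponent is $3/2$.

We also prove that the exponent in (0.2) cannot be lowered on the basis of the assumptions of [6] alone, by any algorithm that estimates the expectation under the scheme by simulating it. This lower bound concerns general chains driven by the same innovations, rather than a particular diffusion. More information does help. Under the assumption of [5] we reach the limiting exponent $1/2$, the cost of a single path. If the weak error has an expansion of every order, we reach any exponent above $6/(\kappa+2)$.

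Our sampling step draws on the cube method of Deville and Tillé [10] and on discrepancy theory; details are given in Section 1. Dependent branching on a tree was used by Crisan and Lyons [9]. For related randomised quadrature rules without time structure, see [3, 16].

Section 1 states the rounding theorem behind the algorithm. Section 2 recalls the martingale representation, and Section 3 treats its truncation at any order. The algorithm is described in Section 4 and its complexity is analysed in Section 5. Section 6 contains the lower bound. The proofs are deferred to Section 7.

## 1. Rounding theorem

We work in exact real arithmetic. An arithmetic operation, a comparison and the drawing of a two-valued random variable each cost one unit. So does, later on, one step of the scheme or one evaluation of $f$ or of a single basis function.

The following result turns a constant vector into an almost binary one, while preserving linear constraints.

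**Theorem 1.1.** *Let $v_1,\dots,v_N\in\mathbb R^D$ and $p\in[0,1]$. With $O(ND+D^3\log N)$ operations one can generate a random vector $z\in[0,1]^N$ such that*

1. *$\mathbb Ez_i=p$ for all $i$;*
2. *$\sum_i(z_i-p)v_i=0$;*
3. *fewer than $8D$ coordinates of $z$ lie in $(0,1)$;*
4. *$\mathbb E\big(\sum_ic_i(z_i-p)\big)^2\le16\log N\,\sum_ic_i^2$ for all $c\in\mathbb R^N$.*

*Discussion.* Properties of type 1–3 are those of the flight phase in [10]. Bansal [1] obtains bounds like property 4, without the logarithm, by semidefinite programming. We need a low operation count, and therefore give a direct construction. It uses the directions of the Gram–Schmidt walk [2], an orthogonality argument in the spirit of [12], and a grouping into blocks as in [14]. No condition is imposed on the $v_i$.

## 2. Representations for weak approximation schemes

Let $J\in\mathbb N$ and $\Delta=T/J$. We consider schemes
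$$\bar X_0=x_0,\qquad \bar X_j=\Phi_\Delta(\bar X_{j-1},\zeta_j),\quad j=1,\dots,J.\tag{2.1}$$
The $\zeta_j$ are independent copies of $\zeta=((\xi^r)_{1\le r\le m},(V^{rs})_{1\le r<s\le m})$, whose coordinates are independent with
$$\mathbb P(\xi^r=\pm\sqrt3)=\tfrac16,\qquad\mathbb P(\xi^r=0)=\tfrac23,\qquad\mathbb P(V^{rs}=\pm1)=\tfrac12 .$$
Unless stated otherwise, $\Phi_\Delta$ is an arbitrary Borel map. The chain takes finitely many values, so no integrability conditions are needed.

The main example is the simplified order 2 weak Taylor scheme [13, Section 14.2],
$$\Phi_\Delta(x,\zeta)=x+\sum_{i=1}^4\Delta^{i/2}b_i(x,\zeta),\tag{2.2}$$
where
$$b_1=\sigma\xi,\qquad b_2=\mu+\tfrac12\sum_{r,s}\mathcal L^r\sigma^{s}\,(\xi^r\xi^s+V^{rs}),$$
$$b_3=\tfrac12\sum_r(\mathcal L^0\sigma^{r}+\mathcal L^r\mu)\,\xi^r,\qquad b_4=\tfrac12\mathcal L^0\mu .$$
Here $\sigma^r$ is the $r$-th column of $\sigma$, $\mathcal L^0$ is the generator of $X$, $\mathcal L^r=\sigma^r\cdot\nabla$, $V^{sr}=-V^{rs}$ for $r<s$, and $V^{rr}=-1$.

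Put $H_0=1$, $H_1(y)=y$ and $H_2(y)=(y^2-1)/\sqrt2$. The index $k$ runs over all pairs $(o,U)\ne(0,\emptyset)$ with $o\in\{0,1,2\}^m$ and $U\subseteq\{(r,s):r<s\}$. Set
$$h_k(\zeta)=\prod_{r}H_{o_r}(\xi^r)\prod_{(r,s)\in U}V^{rs},\qquad |k|=\sum_ro_r+2\,\#U .$$
Together with the constant $1$, the $h_k$ form an orthonormal basis for the functions of $\zeta$. Let $q_j(x)$ be the expectation of $f(\bar X_J)$ for the scheme started from $x$ at step $j$. Expanding each $q_j(\Phi_\Delta(x,\cdot))$ in this basis gives the following known formula.

**Proposition 2.1** ([4, Theorem 3.5]). *With $a_{j,k}(x)=\mathbb E[q_j(\Phi_\Delta(x,\zeta))h_k(\zeta)]$,*
$$f(\bar X_J)=\mathbb Ef(\bar X_J)+\sum_{j=1}^J\sum_ka_{j,k}(\bar X_{j-1})h_k(\zeta_j).$$

We shall reveal $\zeta$ one bit at a time; a similar coordinatewise decomposition appears in [7]. Write $\xi^r=\sqrt3B^r(2S^r-1)$ and $V^{rs}=2S^{rs}-1$ with independent Bernoulli variables, where $B^r$ has mean $1/3$ and the others have mean $1/2$. List them as $B^1,S^1,\dots,B^m,S^m$, followed by the $S^{rs}$. Call this list $\beta^1,\dots,\beta^{\bar m}$, and let $p_t=\mathbb E\beta^t$. The last non-constant factor of $h_k$ is one of
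$$H_2(\xi^r)=\tfrac3{\sqrt2}(B^r-\tfrac13),\qquad H_1(\xi^r)=2\sqrt3B^r(S^r-\tfrac12),\qquad V^{rs}=2(S^{rs}-\tfrac12).$$
Hence, for some $t=t(k)$ and an explicit function $g_k$,
$$h_k(\zeta)=g_k(\beta^1,\dots,\beta^{t-1})\,(\beta^t-p_t).\tag{2.3}$$

## 3. Truncated control variates of arbitrary order

For an integer $L\ge2$ define
$$M^{L}=\sum_{j=1}^J\sum_{|k|\le L}a_{j,k}(\bar X_{j-1})h_k(\zeta_j),\qquad\nu=\#\{k:|k|\le L\}.$$
For $L=2$ this is the control variate of [6], with $\nu=m(m+1)$. For fixed $L$ we have $\nu=O(m^L)$. We use the condition

- **(T$_L$)** $\operatorname{Var}[f(\bar X_J)-M^L]\lesssim\Delta^L$.

Throughout, the constants hidden in $\lesssim$ do not depend on $J$, $Q$, the number of paths or $\varepsilon$. For $L\ge m(m+1)$ no term is discarded, so (T$_L$) holds automatically.

In our notation, the boundedness assumptions of [6] require, for all $j,k,x$:

- **(B1)** $\operatorname{Var}[f(\bar X_J)h_k(\zeta_j)\mid\bar X_{j-1}=x]\le\Sigma$;
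- **(B2)–(B4)** $|a_{j,k}(x)|\le A\,\Delta^{\min(|k|,3)/2}$.

By orthogonality, (B2)–(B4) imply (T$_2$). The next theorem extends [6, Theorem 3.8] to all orders. It also proves the bound $|a_{j,k}|\lesssim\Delta^{|k|/2}$ conjectured in [6, Remark 3.7(i)].

**Theorem 3.1.** *Let $K\in\mathbb N$ and let $\Phi_\Delta$ be given by (2.2). Suppose that $\mu,\sigma\in C^{K+2}$ are bounded together with their derivatives up to order $K+2$, and that $f\in C^K$ has bounded derivatives of orders $1,\dots,K$. Then*
$$\sup_{j,x}\sum_{|k|\ge K}a_{j,k}(x)^2\lesssim\Delta^K .$$
*In particular, (T$_{K-1}$) holds if $K\ge3$.*

## 4. Generic balancing algorithm

Fix $L\ge2$, a number $n\in\mathbb N$ and functions $\psi_1,\dots,\psi_Q$ on $\mathbb R^d$, with span $\Psi_Q$. A *particle* consists of a weight $w_i>0$ and the string $\omega_i$ of bits revealed so far. This string determines the current state $x_i$ of the scheme.

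### 4.1. Balanced branching

To append the $t$-th bit of $\zeta_j$, form the vectors
$$v_i=w_i\,\big(\psi_l(x_i)\,g_k(\omega_i)\big)_{l\le Q,\ |k|\le L,\ t(k)=t}.\tag{4.1}$$
Here $x_i$ is the state at step $j-1$, and $g_k$ is evaluated at the bits of $\zeta_j$ already revealed. Apply Theorem 1.1 with $p=p_t$. Replace particle $i$ by the string $\omega_i1$ with weight $w_iz_i$ and the string $\omega_i0$ with weight $w_i(1-z_i)$. Particles of weight zero are dropped.

*Discussion.* By (2.3) and property 2, the weighted average of $\psi_l(\bar X_{j-1})h_k(\zeta_j)$ is now zero for all $l,k$ in (4.1). Later branchings do not change it. By property 3, only a few particles split in two.

### 4.2. Thinning

This optional operation follows each time step $j<J$. Take the particles with $w_i\le1/(2n)$ and apply Theorem 1.1 to them with
$$p=\tfrac12,\qquad v_i=\big(1,\,w_i,\,w_i\psi_1(x_i),\dots,w_i\psi_Q(x_i)\big),$$
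where $x_i$ is the state at step $j$. Replace $w_i$ by $2z_iw_i$ and drop zero weights.

### 4.3. Summary of the algorithm

Start with $n$ particles at $x_0$, each of weight $1/n$. For $j=1,\dots,J$, append the bits of $\zeta_j$ by balanced branching and then update the states by (2.1). Thinning is used only where we say so. The BCV estimator is
$$\mathcal E=\sum_iw_if(x_i),$$
summed over the terminal particles. The nodes and weights do not depend on $f$.

## 5. Complexity analysis

Write $e_j(a)=\min_{g\in\Psi_Q}\mathbb E[(a-g)^2(\bar X_j)]$.

**Theorem 5.1.** *Let $\Phi_\Delta$, $f$ and $\psi_1,\dots,\psi_Q$ be arbitrary, and put $N=n+8\nu JQ$. The BCV algorithm uses at most $N$ particles and costs*
$$O\big(J(N\nu Q+\nu^3Q^3\log N)\big).\tag{5.1}$$
*Moreover, $\mathbb E\mathcal E=\mathbb Ef(\bar X_J)$ and*
$$\operatorname{Var}\mathcal E\le\frac{72\log N}{n}\Big(\operatorname{Var}[f(\bar X_J)-M^L]+\sum_{j=1}^J\sum_{|k|\le L}e_{j-1}(a_{j,k})\Big).\tag{5.2}$$
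*With thinning, the same holds with $N=4n+40\nu Q$ after adding $\sum_{j=1}^{J-1}e_j(q_j)$ to the bracket in (5.2).*

Like [6, Theorem 5.4], our complexity bounds rest on two assumptions, required uniformly in $J$ and $Q$:

- **(W)** $|\mathbb Ef(X_T)-\mathbb Ef(\bar X_J)|\lesssim\Delta^2$;
- **(B5)** $e_{j-1}(a_{j,k})\le C_\kappa Q^{-\kappa}$ for all $j,k$.

Sufficient conditions for (W) are recalled in [6, Proposition 2.5]. The upper bounds use (B5) only for $|k|\le L$, and the spaces $\Psi_Q$ need not be nested.

### 5.1. Complexity of the BCV approach

The following is our main upper bound.

**Theorem 5.2.** *Assume (W), (B5) with $\kappa>1$, and (T$_L$). Take $J\asymp\varepsilon^{-1/2}$ and $n\asymp n_0\log J$, with $Q$ and $n_0$ of the orders given below. Then $\mathbb E(\mathcal E-\mathbb Ef(X_T))^2\lesssim\varepsilon^2$, and the cost is $O(\varepsilon^{-\chi}|\log\varepsilon|)$.*

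| | Range | $Q$ | $n_0$ | $\chi$ |
|---|---|---|---|---|
| (i) | $\kappa\ge3,\ L\ge3$ | $J^{4/(\kappa+1)}$ | $JQ$ | $\dfrac{\kappa+5}{\kappa+1}$ |
| (ii) | $\kappa\ge3,\ L=2$ | $J^{3/\kappa}$ | $J^2$ | $\dfrac{3\kappa+3}{2\kappa}$ |
| (iii) | $1<\kappa\le3,\ L\ge2$ | $J^{5/(\kappa+2)}$ | $Q^2$ | $\dfrac{\kappa+17}{2\kappa+4}$ |

*In each case $\chi<(7\kappa+17)/(4\kappa+4)$.*

**Remark 5.3.** With $L=\max\{3,m(m+1)\}$, case (i) needs only (W) and (B5), so (B1)–(B4) can be dropped. The number of terms is then exponentially large in $m$, as in [4]. Under the conditions of Theorem 3.1 with $K=4$, we may take $L=3$ and use $O(m^3)$ terms. Under (B2)–(B4), cases (ii) and (iii) apply with exactly the terms of [6].

### 5.2. Thinning and extrapolation

We next suppose that the conditional expectations are approximable as well:

- **(B6)** $e_j(q_j)\le C_\kappa Q^{-\kappa}$ for $1\le j<J$.

Assumption (A2) of [5] asks for this rate for the functions $q_j(\Phi_\Delta(\cdot,\zeta))$, for each value of $\zeta$. It implies both (B5) and (B6), because $a_{j,k}$ and $q_{j-1}$ are fixed linear combinations of those functions. The exponent obtained in [5] is the one in (0.1).

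**Theorem 5.4.** *Assume (B5) with $\kappa>1$.*

*(i) Suppose that (W), (B6) and (T$_L$) hold with $L\ge4$. Then the BCV algorithm with thinning attains mean squared error $O(\varepsilon^2)$ at cost*
$$O\big(\varepsilon^{-\frac{\kappa+17}{2\kappa+4}}|\log\varepsilon|\big).$$

*(ii) Let $\alpha\ge(\kappa+1)/2$ be an integer. Suppose that (T$_L$) holds with $L\ge2\alpha$ and that, for some constants $c_i$,*
$$\mathbb Ef(\bar X_J)=\mathbb Ef(X_T)+\sum_{i=1}^{\alpha-1}c_i\Delta^i+O(\Delta^\alpha).$$
*Then a linear combination of $\alpha$ BCV estimators attains mean squared error $O(\varepsilon^2)$ at cost*
$$O\Big(\varepsilon^{-\frac6{\kappa+2}-\frac{\kappa+5}{\alpha(\kappa+2)}}|\log\varepsilon|\Big).$$

Expansions of the kind assumed in (ii), and their use for extrapolation, go back to Talay and Tubaro [21].

**Remark 5.5.** The exponents compare as follows. The last two rows need the additional assumptions of Theorem 5.4.

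| | $\kappa=3$ | $\kappa=9$ | $\kappa\to\infty$ |
|---|---|---|---|
| [5, 6] | $19/8$ | $2$ | $7/4$ |
| Theorem 5.2(ii) | $2$ | $5/3$ | $3/2$ |
| Theorem 5.2(i) | $2$ | $7/5$ | $1$ |
| Theorem 5.4(i) | $2$ | $13/11$ | $1/2$ |
| Theorem 5.4(ii), $\alpha\to\infty$ | $6/5$ | $6/11$ | $0$ |

## 6. Lower bound

Fix $d,m,T,x_0$ and positive constants $\kappa,\Sigma,A,C_\kappa$. Let $\mathfrak P_J$ be the class of triples $(\Phi_\Delta,f,(\psi_l)_{l\ge1})$ for which the $J$-step scheme (2.1) satisfies (B1)–(B5) with these constants, for all $Q$.

A *simulation algorithm* starts from the state $x_0$ and may perform two kinds of operations, each at unit cost:

- produce $\Phi_\Delta(x,\zeta)$ from an already produced state $x$ and a value of $\zeta$ of its choice;
- evaluate $f$, or one function $\psi_l$, at an already produced state.

It may be randomised and adaptive, and all other computations are free. This covers standard Monte Carlo, the algorithms of [4, 5, 6] and the algorithm of Section 4.

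**Theorem 6.1.** *Let $\bar\kappa=\max\{\kappa,3\}$, $C>0$ and $\delta>0$. For all sufficiently large $J$, the following holds with $\varepsilon=J^{-2}$. If a simulation algorithm estimates $\mathbb Ef(\bar X_J)$ with root mean squared error at most $C\varepsilon$ for every member of $\mathfrak P_J$, then its expected cost for some member is at least*
$$\varepsilon^{-\frac{\bar\kappa+5}{\bar\kappa+1}+\delta}.$$

*Discussion.* The bounds of Theorem 5.1 are uniform over $\mathfrak P_J$. So for $\kappa\ge3$ the exact exponent of this problem is $(\kappa+5)/(\kappa+1)$, and an exponent below $2$ is possible if and only if $\kappa>3$. We do not determine the exact exponent for $\kappa<3$. The hard instances depend on $J$ and are not of the form (2.2). The theorem therefore leaves room for methods that use more structure, as Theorem 5.4 does.

## 7. Proofs

### 7.1. Proof of Theorem 1.1

We begin with a partial rounding step.

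**Lemma 7.1.** *Let $\bar v_1,\dots,\bar v_{4D}\in\mathbb R^D$. With $O(D^3)$ operations one can generate a centred random vector $y\in[-1,1]^{4D}$ such that $\sum_by_b\bar v_b=0$, at least $D$ coordinates of $y$ equal $\pm1$, and $\mathbb E\langle c,y\rangle^2\le2|c|^2$ for all $c$.*

*Proof.* Start with $y=0$ and $I=\{1,\dots,4D\}$. Let $P$ be the orthogonal projection onto
$$\mathcal K_I=\Big\{u:\ \sum_bu_b\bar v_b=0,\ \ u_b=0\text{ for }b\notin I\Big\}.$$
We make $D$ moves, each of which deletes at most two indices from $I$. Before each move $\#I\ge2D$, so $\operatorname{tr}P\ge\#I-D\ge\#I/2$. Choose $i\in I$ with $P_{ii}\ge1/2$ and put $u=Pe_i/P_{ii}$, where $e_i$ is the $i$-th unit vector. Then $u_i=1$ and $|u|^2=1/P_{ii}\le2$.

The numbers $\delta$ with $y+\delta u\in[-1,1]^{4D}$ form an interval $[-\delta_-,\delta_+]$ containing $0$. Draw $\delta$ from its endpoints with mean zero; if an endpoint is $0$, take $\delta=0$. Given the past,
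$$\mathbb E\delta^2=\delta_-\delta_+\le(1+y_i)(1-y_i)\le1.$$
Replace $y$ by $y+\delta u$. As $\delta$ is an endpoint, some $b\in I$ now has $|y_b|=1$. Delete $b$ and $i$ from $I$. Deleted coordinates never change, so at the end at least $D$ coordinates equal $\pm1$. The final $y$ is centred and satisfies the constraint.

Every later direction $u'$ lies in the space $\mathcal K_I$ used for this move and has $u'_i=0$. Thus $\langle Pe_i,u'\rangle=0$, and the directions $u^{(1)},\dots,u^{(D)}$ are pairwise orthogonal. The moves are martingale differences, so Bessel's inequality gives
$$\mathbb E\langle c,y\rangle^2\le\mathbb E\sum_{t=1}^D\langle c,u^{(t)}\rangle^2\le2|c|^2.$$
The initial $P$ costs $O(D^3)$. Deleting an index $b$ replaces $P$ by $P-Pe_be_b^\top P/P_{bb}$, or leaves it unchanged if $P_{bb}=0$. This costs $O(D^2)$. ∎

To prove the theorem, start from $z=(p,\dots,p)$. Let $F$ be the current number of coordinates in $(0,1)$. While $F\ge8D$, perform the following round.

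Put $g=\lfloor F/(8D)\rfloor\ge F/(16D)$. From the fractional coordinates form $4D$ blocks of $g$ pairs each, all disjoint. For fractional $z_i$, choose $t_i$ with $|t_i|\le1/2$ and $z_i+t_i\in\{0,1\}$. To a pair $(i,i')$ attach the vector $\pm(t_ie_i-t_{i'}e_{i'})$, with a new independent fair sign. Let $u_b\in\mathbb R^N$ be the sum of these vectors over block $b$. Apply Lemma 7.1 to $\bar v_b=\sum_i(u_b)_iv_i$, and replace $z$ by $z+\sum_by_bu_b$.

The new $z$ lies in $[0,1]^N$, and properties 1 and 2 are preserved. If $y_b=\pm1$, then one coordinate in each pair of block $b$ becomes $0$ or $1$. So $F$ decreases by at least $Dg\ge F/16$. The procedure therefore ends with property 3. If any round takes place, the number of rounds is at most $1+16\log(N/8)\le16\log N$. A round costs $O(FD+D^3)$ and $F$ decreases geometrically, which gives the cost bound.

Given the past and the signs, the increment of $\langle c,z\rangle$ in one round is centred, with second moment at most $2\sum_b\langle c,u_b\rangle^2$. The average of this bound over the signs is
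$$2\sum_{(i,i')}(t_ic_i-t_{i'}c_{i'})^2\le|c|^2 .$$
Summing over the rounds yields property 4. ∎

### 7.2. Proof of Theorem 3.1

The functions $b_i$ in (2.2) and their $x$-derivatives up to order $K$ are bounded. We first show that the derivatives of $q_j$ of orders $1,\dots,K$ are bounded uniformly in $j$ and $J$. For $K\le3$, compare [6, Theorem 1.1].

Let $G_l(x)$, $l\ge j$, be the scheme started from $x$ at step $j$. For $1\le|\alpha|\le K$, put $Z_l=D^\alpha G_l(x)$. Then
$$Z_{l+1}=Z_l+\sum_{i=1}^4\Delta^{i/2}R_{l,i},\qquad R_{l,i}=D_x^\alpha\big[b_i(G_l(x),\zeta_{l+1})\big].$$
By the chain rule, $|R_{l,i}|\lesssim|Z_l|+\Pi_l$. Here $\Pi_l$ is a fixed polynomial in the norms of the derivatives of $G_l$ of orders $1,\dots,|\alpha|-1$, and $\Pi_l=0$ if $|\alpha|=1$. The $R_{l,1}$ are martingale differences. For $p\ge2$, the inequalities of Burkholder, Minkowski and Cauchy–Schwarz give
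$$\|Z_l\|_{L^p}^2\lesssim1+\Delta\sum_{r=j}^{l-1}\big(\|Z_r\|_{L^p}^2+\|\Pi_r\|_{L^p}^2\big).$$
By Gronwall's lemma and induction on $|\alpha|$, every moment of $Z_l$ is bounded uniformly in $x,j,l,J$. Differentiating the finite sum $q_j(x)=\mathbb Ef(G_J(x))$ proves the claim.

Now fix $j$ and $x$, and let $\varphi(s)=q_j\big(x+\sum_is^ib_i(x,\zeta)\big)$. The derivative $\varphi^{(K)}$ is uniformly bounded on $[0,\sqrt T]$, so
$$q_j(\Phi_\Delta(x,\zeta))=\sum_{i<K}\frac{\varphi^{(i)}(0)}{i!}\Delta^{i/2}+O(\Delta^{K/2}).\tag{7.1}$$
Give each $\xi^r$ degree $1$ and each $V^{rs}$, $r<s$, degree $2$. Then $b_i$, and hence $\varphi^{(i)}(0)$, is a polynomial in $\zeta$ of degree at most $i$.

Let $k=(o,U)$. A monomial of degree less than $|k|$ either contains some $\xi^r$ to a power less than $o_r$, or omits some $V^{rs}$ with $(r,s)\in U$. By independence it is orthogonal to $h_k$. So for $|k|\ge K$, the number $a_{j,k}(x)$ is the $h_k$-coefficient of the remainder in (7.1). Bessel's inequality gives the first assertion. Finally,
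$$\operatorname{Var}[f(\bar X_J)-M^{K-1}]=\sum_j\sum_{|k|\ge K}\mathbb Ea_{j,k}(\bar X_{j-1})^2\lesssim J\Delta^K\lesssim\Delta^{K-1}.\qquad∎$$

### 7.3. Proof of Theorem 5.1

*Particles and cost.* Both branching and thinning preserve the total weight $1$ and the bound $w_i\le1/n$. Within one time step, the dimensions of the vectors (4.1) add up to $\nu Q$. Hence a time step adds at most $8\nu Q$ particles, which gives $N$ without thinning.

In a thinning, fewer than $2n$ particles have weight above $1/(2n)$. Suppose there are $N'$ others. The first coordinate of the constraint reads $\sum_iz_i=N'/2$, so at most $N'/2+8(Q+2)$ of them survive. Since $\nu\ge2$, the numbers $N_j$ of particles after thinning satisfy
$$N_j\le\tfrac12N_{j-1}+2n+16\nu Q.$$
Thus $N_j\le4n+32\nu Q$, and there are never more than $4n+40\nu Q$ particles.

Per particle and time step we need one step of the scheme, $Q$ evaluations of basis functions and $O(\nu Q)$ operations to form (4.1). Here the $g_k$ are built recursively from products of lower degree. Theorem 1.1 now gives (5.1).

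*Mean.* Number the bits of $\zeta_1,\dots,\zeta_J$ consecutively as $\beta_1,\dots,\beta_{J\bar m}$, and write $p_\tau=\mathbb E\beta_\tau$. For a particle system with strings of length $\tau$, put $\pi(F)=\sum_iw_iF(\omega_i)$. Property 1 and induction show that, at every stage and for every deterministic function $F$,
$$\mathbb E\pi(F)=\mathbb EF(\beta_1,\dots,\beta_\tau).\tag{7.2}$$
In particular, $\mathbb E\mathcal E=\mathbb Ef(\bar X_J)$.

*Variance.* Let $F_\tau=\mathbb E[f(\bar X_J)\mid\beta_1,\dots,\beta_\tau]$. As $\beta_\tau$ is binary,
$$F_\tau-F_{\tau-1}=c_\tau(\beta_1,\dots,\beta_{\tau-1})(\beta_\tau-p_\tau)$$
for some function $c_\tau$. Let $\hat a_{j,k}\in\Psi_Q$ attain $e_{j-1}(a_{j,k})$, and define $\hat M$ like $M^L$ with these coefficients. By (2.3), $\hat M=\sum_\tau\hat c_\tau(\beta_\tau-p_\tau)$. If $\beta_\tau$ is the $t$-th bit of $\zeta_j$, then
$$\hat c_\tau=\sum_{|k|\le L,\ t(k)=t}\hat a_{j,k}(\bar X_{j-1})\,g_k .$$
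Since $p_\tau(1-p_\tau)\ge2/9$,
$$\sum_\tau\mathbb E(c_\tau-\hat c_\tau)^2\le\tfrac92\operatorname{Var}[f(\bar X_J)-\hat M].\tag{7.3}$$
By Proposition 2.1 and orthogonality, the last variance equals the bracket in (5.2).

During the algorithm, $\pi(F_\tau)$ moves from $\mathbb Ef(\bar X_J)$ to $\mathcal E$. Appending bit $\tau$ changes it by
$$\sum_iw_i(z_i-p_\tau)\,c_\tau(\omega_i)=\sum_iw_i(z_i-p_\tau)\,(c_\tau-\hat c_\tau)(\omega_i),$$
where we used property 2 and (4.1). Given the past, this change is centred. By property 4 and $w_i\le1/n$, its conditional second moment is at most
$$\frac{16\log N}{n}\,\pi\big((c_\tau-\hat c_\tau)^2\big).$$
Take expectations with (7.2), sum over $\tau$ and apply (7.3). This proves (5.2).

After time step $j$ we have $F_{j\bar m}=q_j(\bar X_j)$. Let $\hat q_j\in\Psi_Q$ attain $e_j(q_j)$. By property 2, a thinning changes $\pi(F_{j\bar m})$ by $\sum_i2w_i(z_i-\frac12)(q_j-\hat q_j)(x_i)$, summed over particles with $w_i\le1/(2n)$. This is a further martingale difference. By property 4 and (7.2), its second moment is at most $32n^{-1}(\log N)\,e_j(q_j)$. ∎

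### 7.4. Proof of Theorem 5.2

All parameters are polynomial in $J$, so $\log N\lesssim\log J$. Theorem 5.1 gives
$$\operatorname{Var}\mathcal E\lesssim\frac{J^{-L}+JQ^{-\kappa}}{n_0},\qquad\text{cost}\lesssim J\big(n_0Q+JQ^2+Q^3\big)\log J.\tag{7.4}$$
In each case the variance is $O(J^{-4})$; in case (iii) this uses $Q\gtrsim J$. By (W), the squared bias is also $O(J^{-4})$.

In cases (i) and (ii) we have $Q\lesssim J$. Up to the factor $\log J$, the three costs are therefore
$$J^2Q^2\asymp J^{2+\frac8{\kappa+1}},\qquad J^3Q\asymp J^{3+\frac3\kappa},\qquad JQ^3\asymp J^{1+\frac{15}{\kappa+2}} .$$
Substituting $J\asymp\varepsilon^{-1/2}$ gives the stated $\chi$. After clearing denominators, the three comparisons with (0.1) become $3(\kappa-1)>0$, $(\kappa+6)(\kappa-1)>0$ and $5\kappa(\kappa-1)>0$. ∎

### 7.5. Proof of Theorem 5.4

(i) With thinning and (B6), the bounds (7.4) hold without the term $JQ^2$. Take $J\asymp\varepsilon^{-1/2}$, $Q\asymp J^{5/(\kappa+2)}$ and $n_0=Q^2$. As $L\ge4$, the variance is $O(J^{-4})$. The cost is $O(JQ^3\log J)$.

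(ii) The Vandermonde system $\sum_{r=1}^\alpha\lambda_rr^{-i}=\mathbf 1_{\{i=0\}}$, $0\le i<\alpha$, has a solution. Let $\mathcal E_r$ be the BCV estimator with $rJ$ steps, where
$$J\asymp\varepsilon^{-1/\alpha},\qquad Q\asymp J^{(2\alpha+1)/(\kappa+2)},\qquad n_0=Q^2.$$
Then $\sum_r\lambda_r\mathcal E_r$ has bias $O(J^{-\alpha})$ and, by (7.4), variance $O(J^{-2\alpha})$. Since $\alpha\ge(\kappa+1)/2$, we have $Q\gtrsim J$. So the cost is $O(JQ^3\log J)$, which is the stated order. ∎

### 7.6. Proof of Theorem 6.1

We use the classical device of averaging over a random instance; see [22]. The instance hides about $JR$ unknown numbers, up to logarithms, with $R$ chosen below. Reading one of them will cost about $JR$ operations.

The classes $\mathfrak P_J$ shrink as $\kappa$ grows, and the exponent is continuous in $\kappa$. We may therefore assume $\kappa>3$. Choose $\rho$ with $3/\kappa<\rho<4/(\kappa+1)$, and put $R=\lfloor J^\rho\rfloor$ and $\lambda=\log J$. Then
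$$R=o(J),\quad JR^{-\kappa}=o(\Delta^2),\quad R^{1-\kappa}=o(\Delta^2),\quad J^{-4}=o(R^{-\kappa-1}\lambda^{-3}).\tag{7.5}$$
Below, $J$ is large.

**Step 1: the chain.** Let $\bar X_j$ be the binary word $B_1\cdots B_j$, where $B_i=\mathbf 1_{\{\xi_i^1\ne0\}}$. Identify the words of length at most $J$ with distinct points of $\mathbb R^d$, and the empty word with $x_0$. The map $\Phi_\Delta$ sends words of length $J$, and all points that are not words, to one further point. The function $f$ will vanish off the words of length $J$.

Then only the coefficient of $H_2(\xi^1)$ can be non-zero. Call it $a_{j+1}$ at step $j+1$. It vanishes off the words $x$ of length $j$, and on these
$$a_{j+1}(x)=\tfrac{\sqrt2}3\big(q_{j+1}(x1)-q_{j+1}(x0)\big).\tag{7.6}$$

Next we use Tunstall's code construction [23]. Start from the empty word and, $R-1$ times, replace a most probable word $c$ by $c0$ and $c1$. This gives a set $\mathcal W$ of $R$ words such that every infinite sequence begins with exactly one of them. At each stage the largest probability is at most three times the smallest. Thus each $c\in\mathcal W$ has probability at least $1/(3R)$, and hence length at most $\log(3R)/\log(3/2)\le3\lambda$.

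Put $r=\lceil5\lambda\rceil$ and $K=\lfloor J/(2r)\rfloor$, and choose an integer $t$ with $2K\le3^t<6K$. Then $t\le\lambda$. Cut the first $Kr$ letters into $K$ blocks of length $r$. A word belongs to the *class* $\gamma=(b,c)$, with $b\le K$ and $c\in\mathcal W$, if block $b$ is the first one that begins with $1^t$, and this block begins with $1^tc$. There are $KR$ disjoint classes, and their probabilities satisfy
$$\pi_\gamma\ge(1-3^{-t})^K\,3^{-t}\,\frac1{3R}\ge\frac1{36KR}.\tag{7.7}$$

**Step 2: the basis and the payoff.** Let $J_0=\lceil J/2\rceil$. Call a word *early* if its length is below $J_0$, and *late* if its length lies in $[J_0,J)$.

Consider a word of length $(b-1)r+i$, with $b\le K$ and $0\le i<r$. Call it *open* if none of its first $b-1$ blocks begins with $1^t$, and its last $i$ letters form a proper prefix of some $1^tc$. Group the open words of a given length by their last $i$ letters. There are at most $R$ groups. On words of that length, let $\psi_1,\psi_2,\dots$ be the indicators of these groups.

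For late words $x$, indices $l\le R$ and classes $\gamma$, take independent centred Gaussian variables $\psi_l(x)$ and $\theta_\gamma$ with
$$\operatorname{Var}\psi_l(x)=\frac{\tau^2}{l(l+1)},\quad\tau^2=\frac{R^{1-\kappa}}{\lambda^3},\qquad\operatorname{Var}\theta_\gamma=s^2=\frac{KR^{-\kappa}}{\lambda^3}.$$
All remaining values of the $\psi_l$ are zero. Put $\eta(1)=\sqrt2$ and $\eta(0)=-1/\sqrt2$, so that $\eta(B_j)=H_2(\xi_j^1)$. For $y=y_1\cdots y_J$ define
$$f(y)=\sum_\gamma\theta_\gamma\mathbf 1_{\{y\in\gamma\}}+\sum_{j=J_0}^{J-1}\eta(y_{j+1})\sum_{l\le R}\psi_l(y_1\cdots y_j).\tag{7.8}$$
For a fixed instance, the second part is centred under the law of the chain. So the quantity to be estimated is $\Theta=\sum_\gamma\pi_\gamma\theta_\gamma$.

We also need a *clipped* instance. Replace $\theta_\gamma$ by $0$ if $|\theta_\gamma|>\lambda s$. At a late word $x$, replace all $\psi_l(x)$ by $0$ unless
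$$\Big|\sum_{l>Q}\psi_l(x)\Big|\le\frac{\lambda\tau}{\sqrt{Q+1}}\qquad\text{for all }0\le Q<R.$$
Then define $f$ by (7.8) with the new values. A given $\theta_\gamma$ is clipped with probability at most $2e^{-\lambda^2/2}$. A given word is clipped with probability at most $2Re^{-\lambda^2/2}$.

**Step 3: every clipped instance lies in $\mathfrak P_J$.** By (7.5), $\lambda s$ and $\lambda\tau$ are $o(\Delta)$. Hence $\sup|f|=o(1)$, which gives (B1).

On late words, $a_{j+1}=\sum_l\psi_l$. Its modulus is at most $\lambda\tau$, and it lies in $\Psi_Q$ for $Q\ge R$. For $1\le Q<R$,
$$e_j(a_{j+1})\le\frac{\lambda^2\tau^2}{Q+1}\le\frac{Q^{-\kappa}}\lambda .$$

On early words, only the first part of (7.8) contributes to (7.6), so $|a_{j+1}|\le\lambda s$. If such a word is not open, the next letter does not influence the class, and $a_{j+1}$ vanishes. On each group of open words, $a_{j+1}$ is constant. So $e_j(a_{j+1})=0$ for $Q\ge R$.

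To treat $Q<R$, write $j=(b-1)r+i$ as above. If $i\ge t$, the open words have total probability at most $3^{-t}$. If $i<t$, they have total probability at most $3^{-i}$. In the latter case, the next letter matters only if the following $t-i-1$ letters are all $1$, so $|a_{j+1}|\le\lambda s\,3^{-(t-i-1)}$. In both cases
$$e_j(a_{j+1})\le\mathbb Ea_{j+1}(\bar X_j)^2\le3^{1-t}\lambda^2s^2\le\frac{2R^{-\kappa}}\lambda\le\frac{2Q^{-\kappa}}\lambda.$$
This proves (B2)–(B5).

**Step 4: the Gaussian instance is hard.** Run a deterministic simulation algorithm on the unclipped instance for at most
$$\Lambda=KJR^2/48$$
operations. Each answer is either a known constant or a linear functional of the Gaussian variables, chosen on the basis of earlier answers. By induction over the operations, the conditional law given the answers is the same as if these functionals had been fixed in advance. So $\Theta$ is conditionally Gaussian. Its conditional variance $\mathcal V$ is its squared $L^2$-distance from the span of these functionals.

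Let $\mathcal Y$ be the set of words of length $J$ at which $f$ was evaluated. Let $N(x)$ be the number of functions among $\psi_1,\dots,\psi_R$ evaluated at the late word $x$. Take any real weights on $\mathcal Y$. Write $w(x)$ for the total weight of the words in $\mathcal Y$ that begin with $x$, and $w_\gamma$ for the total weight in class $\gamma$. With $u(x)=\eta(1)w(x1)+\eta(0)w(x0)$,
$$\sum_{y\in\mathcal Y}w(y)f(y)-\Theta=\sum_\gamma(w_\gamma-\pi_\gamma)\theta_\gamma+\sum_{x\text{ late}}u(x)\sum_l\psi_l(x).$$
Adding multiples of the observed $\psi_l(x)$ can remove only those terms. Since the variances decrease in $l$,
$$\mathcal V\ge\inf_w\sum_\gamma\big[s^2(w_\gamma-\pi_\gamma)^2+S_\gamma\big],\qquad S_\gamma=\tau^2\sum_{x\in\gamma\text{ late}}u(x)^2\Big(\frac1{N(x)+1}-\frac1{R+1}\Big).\tag{7.9}$$

Let $\Lambda_{\gamma,j}$ be the sum of $N(x)+1$ over the produced late words of length $j$ in class $\gamma$. These numbers add up to at most $\Lambda$. Hence at least half of the classes satisfy $\sum_j\Lambda_{\gamma,j}\le JR/24$. Fix such a class, and call $j\in[J_0,J)$ *cheap* if $\Lambda_{\gamma,j}\le R/2$. There are at least $J/3-J/12=J/4$ cheap lengths.

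Let $n_j$ count the words of length $j$ in $\gamma$ that are prefixes of words in $\mathcal Y$. All of them have been produced. So $n_j\le R/2$ for cheap $j$, and $n_j$ is non-decreasing. Thus $n_{j+1}>n_j$ for at most $R/2+1$ cheap lengths. As $R=o(J)$, at least $J/5$ cheap lengths have $n_{j+1}=n_j$.

At such a length, each of these prefixes has exactly one continuation towards $\mathcal Y$. Therefore $u(x)^2\ge w(x)^2/2$. Also $N(x)+1\le R/2$ and $\sum_xw(x)=w_\gamma$. By the Cauchy–Schwarz inequality, this length contributes to $S_\gamma$ at least
$$\frac{\tau^2}4\sum_x\frac{w(x)^2}{N(x)+1}\ge\frac{\tau^2w_\gamma^2}{2R}.$$
Consequently $S_\gamma\ge J\tau^2w_\gamma^2/(10R)\ge s^2w_\gamma^2$, because $K\le J/10$. The term of this class in (7.9) is thus at least $s^2\pi_\gamma^2/2$, whatever the weights. By (7.7),
$$\mathcal V\gtrsim\frac{s^2}{KR}=\frac{R^{-\kappa-1}}{\lambda^3}.$$
By (7.5), the probability that the output is within $2C\varepsilon$ of $\Theta$ tends to zero, uniformly over the algorithms. Conditioning on the random seed extends this to randomised algorithms.

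**Step 5: conclusion.** Suppose that an algorithm has root mean squared error at most $C\varepsilon$ and expected cost at most $\Lambda/4$ on all of $\mathfrak P_J$. Run it on the clipped instance. By Step 3 and Markov's inequality, with probability at least $1/2$ it stops within $\Lambda$ operations with error at most $2C\varepsilon$.

Now run it with the same seed on the unclipped instance, for at most $\Lambda$ operations. The two runs and the two targets agree, unless some $\theta_\gamma$ or some word produced in the unclipped run is clipped. The variables $\psi_l(x)$ enter only answers at $x$ and at its extensions. Hence they are independent of the past at the moment when $x$ is first produced. The probability of disagreement is therefore at most $2R(K+\Lambda)e^{-\lambda^2/2}$, which tends to zero. This contradicts Step 4.

So the expected cost exceeds $\Lambda/4\asymp J^{2+2\rho}/\log J$ for some member of $\mathfrak P_J$. Taking $\rho$ close enough to $4/(\kappa+1)$ completes the proof. ∎

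## References

[1] N. Bansal. On a generalization of iterated and randomized rounding. *Proc. 51st ACM STOC*, 2019.

[2] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Proc. 50th ACM STOC*, 2018.

[3] N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. arXiv:2408.06475.

[4] D. Belomestny, S. Häfner, T. Nagapetyan, and M. Urusov. Variance reduction for discretised diffusions via regression. arXiv:1510.03141.

[5] D. Belomestny, S. Häfner, and M. Urusov. Stratified regression-based variance reduction approach for weak approximation schemes. arXiv:1612.05255.

[6] D. Belomestny, S. Häfner, and M. Urusov. Truncated control variates for weak approximation schemes. arXiv:1701.00273.

[7] D. Belomestny and T. Nagapetyan. Variance reduced multilevel path simulation: going beyond the complexity $\varepsilon^{-2}$. arXiv:1412.4045.

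[8] P. Koepernik, T. Coxon, and J. Foster. ARCANE: scalable high-degree cubature formulae for simulating SDEs without Monte Carlo error. arXiv:2602.17151.

[9] D. Crisan and T. Lyons. Minimal entropy approximations and optimal algorithms. *Monte Carlo Methods Appl.*, 8:343–355, 2002.

[10] J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 91:893–912, 2004.

[11] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56:607–617, 2008.

[12] C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 119, 2024.

[13] P. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

[14] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 22:1301–1327, 2012.

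[15] Y. Ma and S. Ninomiya. A high-order recombination algorithm with adaptive scale selection for weak approximation of stochastic differential equations. arXiv:2611.15564.

[16] G. Migliorati and F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761.

[17] G. N. Milstein and M. V. Tretyakov. Practical variance reduction via regression for simulating diffusions. *SIAM J. Numer. Anal.*, 47:887–910, 2009.

[18] T. Müller-Gronbach and L. Yaroslavtseva. Deterministic quadrature formulas for SDEs based on simplified weak Itô–Taylor steps. *Found. Comput. Math.*, 16:1325–1366, 2016.

[19] N. J. Newton. Variance reduction for simulated diffusions. *SIAM J. Appl. Math.*, 54:1780–1805, 1994.

[20] S. Ninomiya and Y. Shinozaki. A high-order recombination algorithm for weak approximation of stochastic differential equations. arXiv:2504.19717.

[21] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, 8:483–509, 1990.

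[22] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[23] B. P. Tunstall. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.
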